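# Stability Selection without Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability selection perturbs the Lasso in two ways, by subsampling the observations and by drawing the penalty weights at random. Its known error bounds use only the subsampling. We ask what the weights contribute, and show that suitably distributed weights give error control on their own. For bounded i.i.d. data, with no condition on the correlations between covariates, the selection probabilities of the randomised Lasso have a log-normal upper tail. In the usual high-dimensional regime, with a regression vector of bounded $\ell_1$-norm, the square in the classical error bound becomes a power of order $n\lambda^2/\log p$. The selection probabilities are then reproducible up to a relative error of order $\log p/(\lambda\sqrt n)$. No procedure of the same sensitivity improves on these orders. We also show that a single random reweighting makes the Lasso sparse for every design.

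## 1 Introduction

A list of selected variables is of little use unless a second study would produce nearly the same list. This is hard to achieve when the covariates are numerous and strongly correlated. Stability selection (Meinshausen and Bühlmann, 2010) approaches the problem by running a selection algorithm many times under random perturbations and keeping the variables that appear often.

Meinshausen and Bühlmann use two perturbations, for two purposes. Subsampling yields a finite sample bound on the number of false selections. Random penalty weights serve to weaken the design conditions for consistency of the Lasso. The error bound takes no notice of the weights: it is the same with or without them.

We ask whether the random weights themselves make the selection probabilities insensitive to the sample. The answer depends on their distribution. The two-point weights of the original consistency theorem do not, even in combination with half-sampling. Weights with an exponentially growing hazard do, at the optimal rate, for arbitrarily correlated covariates and with no subsampling at all.

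### 1.1 Preliminaries

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[-1,1]^p\times[-1,1]$. No linear model is assumed. Given i.i.d. weights $W_k\in(0,1]$, independent of the data, the randomised Lasso is
$$\hat\beta=\operatorname{argmin}_\beta\ \frac1{2n}\sum_{i=1}^n(y_i-x_i^T\beta)^2+\lambda\sum_{k=1}^p\frac{|\beta_k|}{W_k}.\tag{1}$$
Write $\hat S$ for its support, and $P^*,E^*$ for probability and expectation over the weights. Put
$$\hat\Pi_k=P^*(k\in\hat S),\qquad\theta_k=E(\hat\Pi_k),\qquad q=\sum_k\theta_k=E|\hat S|.$$
The stable set at threshold $\pi$ is $\hat S^{stable}_\pi=\{k:\hat\Pi_k\ge\pi\}$. For a set $N$ of noise variables, let $V=|N\cap\hat S^{stable}_\pi|$.

In the original proposal, $\hat\Pi_k$ is also averaged over all subsamples of size $n$ from $2n$ observations. Theorem 1 of Meinshausen and Bühlmann (2010) then gives, for $\pi>1/2$,
$$E(V)\le\frac p{2\pi-1}\Big(\frac qp\Big)^2.\tag{2}$$
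Their two assumptions, exchangeability and being no worse than random guessing, enter only through the consequence
$$\theta_k\le q/p\quad\text{for all }k\in N.\tag{3}$$

### 1.2 Outline

Section 2 introduces the weights and gives the results on error control, reproducibility and optimality. They rest on two properties of the randomised Lasso on a fixed dataset, presented in Section 3. Earlier work is discussed next to the results it concerns. Section 4 is a short discussion, and all proofs are in the Appendix.

## 2 Stability from random weights

### 2.1 Choice of weights

Let $\bar p=\max(p,n,3)$ and $\ell=\log\bar p$.

> **Gompertz weights with weakness $\alpha\in(0,1)$.** Let $\xi_1,\dots,\xi_p$ be independent standard exponential variables, and set
> $$\frac1{W_k}=1+\frac{1-\alpha}{6\alpha\ell}\,\log\big(1+\bar p^{\,4}\xi_k\big).\tag{4}$$

All $p$ weights lie in $[\alpha,1]$, except with the negligible probability $pe^{1-\bar p^2}$ or less. We use these weights unless stated otherwise. The letters $c,C,C_0,C_1,C_2$ denote positive constants depending only on $\alpha$; $c$ and $C$ may change from line to line.

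**Definition 1 (Effective regularisation).** Let
$$B=\min\big\{\|\beta\|_1:\ \|E[X(Y-X^T\beta)]\|_\infty\le\lambda/8\big\},$$
$$R=1+B+\lambda\ell^3,\qquad\kappa=\frac{n\lambda^2}{R^2\ell}.\tag{5}$$

In a linear model, $B$ is at most the $\ell_1$-norm of the regression vector. For every distribution, the population Lasso with penalty $\lambda/8$ shows that $B\le4/\lambda$. When $R$ is bounded, $\sqrt\kappa$ measures how far $\lambda$ exceeds the usual level $\sqrt{\ell/n}$.

### 2.2 Error control

**Theorem 1 (Error control).** *Assume $\kappa\ge C_0$, and let $\pi\in[0.1,1]$. For every $k$ with $\theta_k+1/\bar p\le\pi$,*
$$P(\hat\Pi_k\ge\pi)\le C\exp\Big(-\frac{c\kappa}\ell\,\log^2\frac\pi{\theta_k+1/\bar p}\Big).\tag{6}$$
*In particular, if (3) holds and $z=\log\{\pi p/(q+1)\}\ge0$, then*
$$E(V)\le Cp\,\Big(\frac{q+1}{\pi p}\Big)^{c\kappa z/\ell}.\tag{7}$$
*Both bounds remain valid if $\hat\Pi_k$ is averaged over all subsamples of size $n$ from a larger i.i.d. sample.*

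Suppose that $p\ge n$ and $q+1\le\pi p^{0.9}$. The power in (7) is then of order $\kappa$, where (2) has the power 2, and $E(V)\le Cp^{1-c\kappa}$. This tends to zero with growing $p$ once $\lambda$ is a sufficiently large constant multiple of $R\sqrt{\log p/n}$. It does so also for $q\gg\sqrt p$, where the right side of (2) diverges, and for thresholds below $1/2$, where (2) does not apply.

**Remark 1.** The quantity $\kappa$ increases with $\lambda$. If selection probabilities are maximised over a finite grid $\Lambda$, and (3) holds at each grid point, then (7) holds with an extra factor $|\Lambda|$, the smallest $\kappa$ and the largest $q$.

**Relation to other work.** Shah and Samworth (2013) replace (3) by a bound for each variable of low selection probability, and (6) adopts this viewpoint. They sharpen (2) under shape assumptions on the distribution of simultaneous selection frequencies. Melikechi and Miller (2026) obtain higher powers under a condition on simultaneous selection in several pairs of half-samples. Nouraie, Zhu and Muller (2026) perturb the design, and also control errors through simultaneous selections.

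All these arguments draw on the independence of disjoint subsamples. The known way to raise the power without further assumptions is to make the subsamples smaller (Beinrucker, Dogan and Blanchard, 2016). A power of order $\kappa$ then requires each fit to use only about $n/\kappa$ observations, and $\theta_k$ refers to that smaller fit. Theorem 1 obtains this power for the fit to the whole sample, or to half of it.

### 2.3 Reproducibility

With a slightly larger penalty, every selection probability is determined to small relative error.

**Theorem 2 (Reproducibility).** *Assume $\kappa\ge C_0\ell$. Then, for every $k$,*
$$\operatorname{Var}(\hat\Pi_k)\le C\,\frac{R^2\ell^2}{n\lambda^2}\,\Big(\theta_k+\frac1{\bar p}\Big)^2.\tag{8}$$
*The bound remains valid after averaging over subsamples as in Theorem 1.*

Because the error is relative, it can be summed over the variables without a factor $p$. If a tilde marks an independent repetition of the study, then
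$$\int_0^1E\big|\hat S^{stable}_\pi\,\triangle\,\tilde S^{stable}_\pi\big|\,d\pi=\sum_kE|\hat\Pi_k-\tilde\Pi_k|\le C\,\frac{R\ell}{\lambda\sqrt n}\,(q+1).$$
For comparison, averaging an arbitrary rule over subsamples containing a fraction $\rho$ of the data gives Hoeffding's U-statistic bound $\operatorname{Var}(\hat\Pi_k)\le\rho\theta_k(1-\theta_k)$. This bounds the same sum by $\sqrt{2\rho pq}$. Further guarantees for bagged selection rules, and limits to reproducibility, are studied in arXiv:2612.31638.

### 2.4 Example: a single covariate

Under $P_\mu$, let $X_1$ be a symmetric random sign and $Y=X_1\zeta$, where $\zeta$ is an independent sign with mean $\mu$. All other covariates vanish. Here $R\le3$ whenever $\lambda\ell^3\le1$. The first variable is selected exactly when $|\bar\zeta|>\lambda/W_1$, where $\bar\zeta$ is the sample mean.

**Proposition 1 (Lower bounds).**

*(a) Let $\bar p\ge16$ and $0<\mu_1\le1/2$. Let $\hat\Pi\in[0,1]$ be any statistic of $n$ observations with $E_0(\hat\Pi)\le1/\bar p$ and $P_{\mu_1}(\hat\Pi\ge0.9)\ge0.9$. Then $P_0(\hat\Pi\ge0.9)\ge0.8\,e^{-n\mu_1^2}$, and for some $\mu\in[0,\mu_1]$,*
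$$\operatorname{Var}_\mu(\hat\Pi)\ge\frac{3\ell^2}{16n\mu_1^2}\Big(E_\mu(\hat\Pi)+\frac1{\bar p}\Big)^2.$$

*(b) Consider (1) with any weights such that $P(W_1=1)=w$, and let $3/\sqrt n\le\lambda\le1/4$. With or without averaging over half-samples, $\operatorname{Var}_\mu(\hat\Pi_1)\ge w^2/120$ for some $\mu$.*

By Hoeffding's inequality, the randomised Lasso with weights (4) meets the conditions of (a) with $\mu_1=2\lambda/\alpha$, provided $n\lambda^2\ge4\ell$ and $\lambda\le\alpha/4$. For bounded $R$, no procedure of the same sensitivity therefore improves the order of (8). The same is true of the exponent in (6) for $\theta_k\le1/\bar p$. Part (b) covers the ordinary Lasso and the two-point weights, whose worst-case variance does not decrease with $n$.

## 3 The randomised Lasso on a fixed dataset

In this section the data are fixed and only the weights are random. The columns of the design are denoted by $\mathbf X_k\in\mathbb R^n$.

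### 3.1 Model size

**Theorem 3 (Model size).** *Let $\|\mathbf X_k\|_2^2\le n$ for all $k$. For any response, any $\lambda>0$ and any fixed $K\subseteq\{1,\dots,p\}$, with $P^*$-probability at least $1-3\bar p^{-3}$,*
$$|\hat S\cap K|\le\ell\,\Big(\frac{18\alpha}{1-\alpha}\,\frac{\|\hat\beta_K\|_1}\lambda+6\Big).$$

The ordinary Lasso has no such property. Let $p<n$ and $\mathbf X_k=\sqrt{n/2}\,(\mathbf e_k+\mathbf e_n)$, where the $\mathbf e_k$ are the standard basis vectors. Take the response $\sqrt n\,\mathbf e_n$ and $\lambda=1/2$. Then $\|\hat\beta\|_1\le1$ for all weights. By symmetry the Lasso selects all $p$ variables, while one draw of (4) selects $O(\log n)$.

Bounds on the size of the Lasso model usually require an upper sparse eigenvalue (Bickel, Ritov and Tsybakov, 2009; Belloni and Chernozhukov, 2013). With Gaussian errors, Stein's identity can take its place (Bellec and Zhang, 2021). Theorem 3 requires neither.

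### 3.2 Deleting an observation

Let $\hat\beta^{-i}$ and $\hat\Pi_k^{-i}$ be obtained by dropping the $i$th term of the squared loss in (1). The factor $1/(2n)$ and the law of the weights stay the same.

**Theorem 4 (Deletion).** *Let all $|x_{ik}|$ and $|y_i|$ be at most 1. Suppose that $B\ge0$ and that some $\beta^*$ satisfies*
$$\|\beta^*\|_1\le B,\qquad T:=\Big\|\frac1n\sum_ix_i(y_i-x_i^T\beta^*)\Big\|_\infty\le\frac\lambda2.$$
*Define $R$ by (5), and assume that $\delta:=(R/\lambda)^{3/2}\ell^2/n\le c$. Then, for every $i$ and every Borel set $\mathcal B$,*
$$P^*(\hat\beta^{-i}\in\mathcal B)\le e^{C\delta}P^*(\hat\beta\in\mathcal B)+7\bar p^{-3}.\tag{9}$$
*Moreover, for every $k$,*
$$\sum_{i=1}^n(\hat\Pi_k^{-i}-\hat\Pi_k)^2\le C\,\frac{R^2\ell^2}{n\lambda^2}\Big(\hat\Pi_k+\frac1{\bar p}\Big)^2.\tag{10}$$

By (9), no single observation moves the law of $\hat\beta$ by more than $C\delta$ in total variation. At $\lambda\asymp R\sqrt{\ell/n}$, this is of order $\ell^{5/4}n^{-1/4}$. For half-sampling of an arbitrary rule, one observation can move a selection probability by $1/2$, and Soloff, Barber and Willett (2024) bound the sum in (10) by a constant.

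The obstacle to (10) is leverage. The selected columns can be nearly collinear, and the effect of deleting an observation is then inflated by the reciprocal of one minus its leverage. However, the probability of selecting a set of columns is proportional to their Gram determinant. Deletion multiplies this determinant by one minus the leverage, so the two factors cancel exactly.

**Relation to other work.** Densities of Lasso-type estimators under additive noise were derived from the optimality conditions by Zhou (2014) and Tian Harris et al. (2016). Lemma 1 below applies their change of variables to the weights. Comparing such densities on neighbouring datasets is the method of objective perturbation in differential privacy (Chaudhuri, Monteleoni and Sarwate, 2011; Kifer, Smith and Thakurta, 2012), and (9) is a one-sided inequality of that type. Those analyses control the determinant through strong convexity, which (1) lacks. The use of exponential perturbations to stabilise a minimiser is familiar from Kalai and Vempala (2005).

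## 4 Discussion

Random penalty weights can do the work usually assigned to subsampling. With the distribution (4), they control false selections, make the selection probabilities reproducible at the optimal rate, and keep each fit sparse. None of this needs an eigenvalue or irrepresentable condition.

The results have limits. Theorems 1, 2 and 4 assume bounded data, and the dependence on $R$ is not shown to be optimal. The constants are large, so (2) remains the bound to use for numerical calibration. Finally, the theorems compare $\hat\Pi_k$ with $\theta_k$. A noise variable that the Lasso favours systematically will be selected reproducibly, and an assumption such as (3) is still needed to exclude it.

## 5 Appendix

Lemma 1 gives the density of the estimator. Comparing it with the densities of modified problems yields the model size in Lemma 2 and a bound on small shifts of the gradient in Lemma 3. Lemma 4 contains the cancellation of leverages. Theorems 1 and 2 then follow from standard concentration inequalities.

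### 5.1 The density of the estimator

Put $\gamma_k=\lambda/W_k$, $\eta=(1-\alpha)\lambda/(6\alpha\ell)$ and $\nu=\bar p^{-4}$. Each $\gamma_k$ has distribution function $F=1-e^{-H}$, where
$$H(x)=\nu\big(e^{(x-\lambda)/\eta}-1\big)_+.$$
Since $He^{-H}\le1-e^{-H}$, we have
$$F'\le(H+\nu)e^{-H}/\eta\le(F+\nu)/\eta,\qquad H(\lambda/\alpha)\ge\bar p^2-1.\tag{11}$$
In particular, $P^*(\max_k\gamma_k>\lambda/\alpha)\le\bar p^{-3}$.

For $\beta\in\mathbb R^p$ with support $A$ and signs $s_k$, and for $g\in\mathbb R^p$, define
$$\Psi(\beta,g)=\prod_{k\in A}H'(s_kg_k)\,\prod_{k=1}^pe^{-H(|g_k|)}.$$
Integrals over $\beta$ refer to the $p$-fold product of Lebesgue measure plus a unit mass at zero. Lemmas 1–3 also hold, with the same $\bar p$, for problems with fewer than $p$ variables.

**Lemma 1.** *Let $L$ be convex and twice continuously differentiable, and put $g=-\nabla L$. Almost surely, $L(\beta)+\sum_k\gamma_k|\beta_k|$ has at most one minimiser. The probability that it has one in $\mathcal B$ is $\int_{\mathcal B}f$, where*
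$$f(\beta)=\det\big(\nabla^2L(\beta)_{AA}\big)\,\Psi(\beta,g(\beta)).$$
*In particular $\int f\le1$. The same holds if $H$ is replaced by $H/2$ throughout.*

*Proof.* Fix a support $A$ and signs $s$. A point $\beta$ of the corresponding open orthant is a minimiser if and only if $\gamma_k=s_kg_k(\beta)$ for $k\in A$ and $\gamma_k\ge|g_k(\beta)|$ for $k\notin A$.

The map $\beta_A\mapsto(s_kg_k(\beta))_{k\in A}$ has absolute Jacobian $\det(\nabla^2L)_{AA}$. Each $\gamma_k$ has density $H'e^{-H}$ and survival function $e^{-H}$. By the area formula, summed over all orthants, the expected number of minimisers in $\mathcal B$ is $\int_{\mathcal B}f$.

This is finite for bounded $\mathcal B$. The minimisers form a convex set, so almost surely there is at most one. ∎

Suppose $L\ge0$, so that a minimiser $\hat\beta$ exists and has density $f$. For any $\tilde f\ge0$ with $\int\tilde f\le1$, Markov's inequality gives
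$$P^*\big(\log\{\tilde f(\hat\beta)/f(\hat\beta)\}>3\ell\big)\le\bar p^{-3}.\tag{12}$$

In the next two lemmas, $L\ge0$ is a convex quadratic whose Hessian $G$ has diagonal entries at most 1. The quantities $A$, $s$ and $g$ are evaluated at $\hat\beta$.

### 5.2 Proof of Theorem 3

Theorem 3 is part (ii) of the following lemma.

**Lemma 2.** *Fix $K$. Outside an event of probability at most $3\bar p^{-3}$,*

*(i) $s_kg_k>\lambda+\eta$ for all $k\in A$;*

*(ii) $|A\cap K|\le3\|\hat\beta_K\|_1/\eta+6\ell$.*

*Outside a further event of probability at most $\bar p^{-3}$,*

*(iii) $Q:=\sum_kH(|g_k|)\le2|A|+6\ell$.*

*Proof.* On $A$ we have $s_kg_k=\gamma_k$. Hence (i) fails with probability at most $pH(\lambda+\eta)\le2\bar p^{-3}$.

For (ii), let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(x)=\eta(1-e^{-x/\eta})$ for $x\ge0$. Let $\tilde f$ be the density for the loss $L+\sum_{k\in K}\psi(\beta_k)$, and put $\tau_k=1-e^{-|\hat\beta_k|/\eta}$.

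For $k\in A\cap K$, the added term lowers $s_kg_k$ by $\eta\tau_k$ and raises $G_{kk}$ by $1-\tau_k$. The other gradient entries are unchanged. Under (i), each affected factor $H'$ is multiplied by $e^{-\tau_k}$, and no factor $e^{-H}$ decreases.

By the Hadamard–Fischer inequality, removing indices from $A$ cannot decrease $\det G_{AA}$. So, for numbers $\rho_k\ge0$,
$$\det\big(G_{AA}+\operatorname{diag}\rho\big)=\sum_{J\subseteq A}\det(G_{A\setminus J,A\setminus J})\prod_{k\in J}\rho_k\ \ge\ \det(G_{AA})\prod_{k\in A}(1+\rho_k).$$
Using $2-\tau\ge2^{1-\tau}$ on $[0,1]$ and $\tau_k\le|\hat\beta_k|/\eta$, we obtain
$$\log\frac{\tilde f(\hat\beta)}{f(\hat\beta)}\ge\sum_{k\in A\cap K}\{\log(2-\tau_k)-\tau_k\}\ge|A\cap K|\log2-(1+\log2)\frac{\|\hat\beta_K\|_1}\eta.$$
Now (12) gives (ii).

For (iii), apply (12) to the density with $H$ replaced by $H/2$. The ratio of the densities is $2^{-|A|}e^{Q/2}$. ∎

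### 5.3 Proof of Theorem 4

**Lemma 3.** *Fix $x\in[-1,1]^p$ and $M>0$, and put $d=M/\eta+\ell$. Outside an event of probability at most $6\bar p^{-3}$, the inequality $\|\hat\beta\|_1\le M$ implies*
$$\log\frac{\Psi(\hat\beta,g+\sigma\eta x)}{\Psi(\hat\beta,g)}\ge-64\sqrt{d\ell}\,|\sigma|-2p\nu\qquad\text{for all }|\sigma|\le\sqrt{\ell/d}.\tag{13}$$

*Proof.* Discard the exceptional events of Lemma 2, with $K$ the set of all variables. If $\|\hat\beta\|_1\le M$, then $|A|\le6d$ and $Q\le18d$.

The function $\tilde H(u)=2\nu e^{-\lambda/\eta}\cosh(u/\eta)$ satisfies $0\le\tilde H(u)-H(|u|)\le2\nu$. By Lemma 2(i), for $|\sigma|\le1$ the left side of (13) is therefore at least $\phi(\sigma)-2p\nu$, where
$$\phi(\sigma)=\sigma\sum_{k\in A}s_kx_k-\sum_k\big\{\tilde H(g_k+\sigma\eta x_k)-\tilde H(g_k)\big\}.$$
On this range $\phi''\ge-e\sum_k\tilde H(g_k)\ge-e(Q+2p\nu)\ge-60d$. Hence
$$\phi(\sigma)\ge\phi'(0)\sigma-30d\sigma^2.\tag{14}$$

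The left side of (13) is also the log-ratio of the functions in Lemma 1 for the losses $L(\beta)-\sigma\eta x^T\beta$ and $L(\beta)$. By (12), it is at most $3\ell$ at both points $\sigma=\pm\sqrt{\ell/d}$, except with probability $2\bar p^{-3}$. Then (14) gives $|\phi'(0)|\le34\sqrt{d\ell}$. Inserting this in (14) proves (13). ∎

Now fix a variable $k$. Let $g$ be the negative gradient of the loss in (1), and let $b$ minimise (1) subject to $\beta_k=0$. We call this the reduced problem. The vector $b$ is independent of $\gamma_k$. By the optimality conditions and uniqueness, almost surely
$$k\in\hat S\iff\gamma_k<|g_k(b)|.\tag{15}$$
For $a\in(0,1]$, define
$$\Phi(u)=\big(F(|u|)+1/\bar p\big)^a,\qquad\Gamma=E^*\Phi(g_k(b)).$$
Let $\Gamma_i$ be the same quantity with observation $i$ deleted. By (11), $|\Phi'|\le a\Phi/\eta$, and clearly $1/\bar p\le\Phi\le2$.

For $a=1$, (15) gives $\Gamma=\hat\Pi_k+1/\bar p$. The next lemma therefore contains Theorem 4.

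**Lemma 4.** *Under the assumptions of Theorem 4, (9) holds. With $v=R^2\ell^2/(n\lambda^2)$, and for all $a\in(0,1]$,*
$$\max_i\Gamma_i\le(1+C\delta)\Gamma,\qquad\sum_i(\Gamma_i-\Gamma)^2\le C_1a^2v\,\Gamma^2.\tag{16}$$

*Proof.* Fix $i$. For $t\in[0,1]$, let $L_t$ be the loss in (1) with its $i$th term multiplied by $t$. Denote its negative gradient by $g^t$ and its Hessian by $G^t$. With $r(\beta)=y_i-x_i^T\beta$,
$$g^1(\beta)=g^t(\beta)+\frac{1-t}n\,r(\beta)x_i,\qquad G^1=G^t+\frac{1-t}n\,x_ix_i^T.\tag{17}$$
Since $R/\lambda\ge1$, we have $1/n\le R\ell/(n\lambda)\le\delta$.

*Step 1: comparison of the factors $\Psi$.* We have $\|g^t(\beta^*)\|_\infty\le\lambda/2+R/n\le3\lambda/4$. Suppose $\beta$ minimises $L_t+\sum_j\gamma_j|\beta_j|$ over $\mathbb R^p$, with all $\gamma_j\in[\lambda,\lambda/\alpha]$. Convexity gives
$$\lambda\|\beta\|_1\le L_t(\beta^*)-L_t(\beta)+\lambda B/\alpha\le\tfrac34\lambda(\|\beta\|_1+B)+\lambda B/\alpha.$$
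Thus $\|\beta\|_1\le7B/\alpha$. Both $\|\beta\|_1$ and $|r(\beta)|$ are then at most $M:=7R/\alpha$.

Apply Lemma 3 to $L_t$ with this $M$ and $x=x_i$. We have $\sqrt{d\ell}\,M/(n\eta)\le C\delta$, so $\sigma=(1-t)r(\beta)/(n\eta)$ lies in the range of (13) when $c$ is small. Outside the exceptional event of that lemma, a minimiser with $\|\beta\|_1\le7B/\alpha$ therefore belongs to
$$\mathcal G_t=\big\{\beta:\ |r(\beta)|\le M,\ \ \Psi(\beta,g^t(\beta))\le e^{C\delta}\Psi(\beta,g^1(\beta))\big\}.$$
This last statement holds for both the full and the reduced problem. In the latter, $\Psi$ omits the index $k$. On $\mathcal G_t$ we also have $|g_k^t-g_k^1|/\eta\le M/(n\eta)\le C\delta$.

*Step 2: the one-sided bounds.* Let $f_t$ be the density in the full problem with loss $L_t$. By (17), $\det G^0_{AA}\le\det G^1_{AA}$, so $f_0\le e^{C\delta}f_1$ on $\mathcal G_0$. By Step 1, $P^*(\hat\beta^{-i}\notin\mathcal G_0)\le7\bar p^{-3}$. This proves (9).

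Put $\omega=a(F+1/\bar p)^{a-1}$, so that $\Phi'=\omega F'$ on $(0,\infty)$. When $k$ is selected, $\gamma_k=|g_k(\hat\beta)|$. Hence (15) gives
$$\Gamma=\bar p^{-a}+E^*\big[1\{k\in\hat S\}\,\omega(\gamma_k)\big]=\bar p^{-a}+\int1\{\beta_k\ne0\}\,\omega(|g^1_k|)\,f_1.$$
The same formula holds for $\Gamma_i$ with $g^0$ and $f_0$. Now $\omega\le\bar p$, and $\log\omega$ is Lipschitz with constant $1/\eta$. Splitting the integral for $\Gamma_i$ over $\mathcal G_0$ and its complement yields
$$\Gamma_i\le e^{C\delta}\Gamma+7\bar p^{-2}\le(1+C\delta)\Gamma.$$

*Step 3: interpolation.* From here on, $b^t$ and $f_t$ denote the solution and the density of the reduced problem with loss $L_t$.

A linear relation among the columns with $|g_j^t(b^t)|=\gamma_j$ would force the same relation among the numbers $\pm\gamma_j$. It suffices to consider one relation for each dependent set of columns, so there are finitely many such events, each of probability zero. Almost surely, then, these columns are independent and $b^t$ is unique for all $t\in(0,1]$. Lemma 1 gives uniqueness at $t=0$.

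By uniqueness and compactness, $t\mapsto b^t$ is continuous on $[0,1]$. It is also semi-algebraic, so its signed support is constant on each of finitely many intervals. On such an interval, with support $A$, the vector $g_A^t(b^t)$ is constant. Differentiating gives
$$\frac d{dt}\,g_k^t(b^t)=\frac{r(b^t)}n\,e_i^t(A),\qquad e_i^t(A)=x_{ik}-G^t_{kA}(G^t_{AA})^{-1}x_{iA}.$$
Consequently,
$$|\Gamma-\Gamma_i|\le\frac1n\int_0^1E^*\Big[\,|\Phi'(g_k^t(b^t))|\ |r(b^t)|\ |e_i^t(A)|\,\Big]dt.\tag{18}$$

The number $e_i^t(A)$ is the $i$th residual in the least squares regression of $\mathbf X_k$ on $\mathbf X_A$, with weight $t$ on observation $i$. Therefore
$$|e_i^t(A)|\le\sqrt{n/t},\qquad\sum_{i=1}^ne_i^1(A)^2\le n.\tag{19}$$
By the Schur complement formula,
$$e_i^t(A)\,\det G^t_{AA}=\det\begin{pmatrix}G^t_{AA}&x_{iA}\\ G^t_{kA}&x_{ik}\end{pmatrix}.\tag{20}$$
By (17), changing $t$ adds multiples of the last column to the others. So (20) does not depend on $t$.

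*Step 4: bounding (18).* We split the expectation into three parts.

First, if $|g_k^t(b^t)|>\lambda/\alpha$, then $|\Phi'|\le a\bar p^{-3}/\eta$ by (11).

Second, consider the event that Lemma 3 fails or that $\gamma_j>\lambda/\alpha$ for some $j\ne k$. It has probability at most $7\bar p^{-3}$, and always $|\Phi'|\le2a/\eta$.

Since $\lambda\|b^t\|_1\le L_t(0)\le1/2$, we always have $|r(b^t)|\le1+1/(2\lambda)\le2n$. By (19), the first two parts together contribute at most $60a\bar p^{-3}\sqrt n/\eta\le60a\Gamma/(n\eta)$ to (18).

On the remaining event, $b^t$ also solves the full problem with $\gamma_k=\lambda/\alpha$. By Step 1, $\|b^t\|_1\le7B/\alpha$ and $b^t\in\mathcal G_t$. At points of $\mathcal G_t$ where $f_t>0$, identity (20) gives
$$|e_i^t(A)|\,f_t\le e^{C\delta}\,|e_i^1(A)|\,f_1.$$
There we also have $|\Phi'(g_k^t)|\le Ca\,\Phi(g_k^1)/\eta$ and $|r|\le M$. Altogether, with $A$ now the support of $b=b^1$,
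$$|\Gamma-\Gamma_i|\le\frac{CaR}{n\eta}\Big(E^*\big[\Phi(g_k(b))\,|e_i^1(A)|\big]+\Gamma\Big).$$
The expectation refers to the same fit $b$ for every $i$. By Cauchy–Schwarz and (19),
$$\sum_i\Big(E^*\big[\Phi\,|e_i^1(A)|\big]\Big)^2\le\Gamma\,E^*\Big[\Phi\sum_ie_i^1(A)^2\Big]\le n\Gamma^2.$$
Since $R^2/(n\eta^2)\le Cv$, the second part of (16) follows. ∎

### 5.4 Proofs of Theorems 1 and 2

We use two inequalities from Boucheron, Lugosi and Massart (2013, Theorems 3.1 and 6.6). Let $U$ be a bounded function of independent observations, and let $U_i$ be any bounded function of all but the $i$th. Then
$$\operatorname{Var}(U)\le\sum_iE(U-U_i)^2,\tag{21}$$
and, for real $u$ and $h(x)=e^x-x-1$,
$$uE(Ue^{uU})-E(e^{uU})\log E(e^{uU})\le\sum_iE\big[e^{uU}h\big(u(U_i-U)\big)\big].\tag{22}$$

Let $\beta^*$ attain the minimum in Definition 1, and define $T$ as in Theorem 4. The summands of $T$ are bounded by $R$, so Hoeffding's inequality gives
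$$P(T>\lambda/4)\le2p\,e^{-\kappa\ell/128}.\tag{23}$$
We have $v=\ell/\kappa\ge1/n$, and $R/\lambda\ge\ell^3$ gives $\delta\le1/(\kappa\sqrt\ell)$. For large $C_0$, Lemma 4 thus applies whenever $T\le\lambda/2$. Write $\theta^+=\theta_k+1/\bar p$.

*Proof of Theorem 2.* Take $a=1$. By (21) and (16),
$$\operatorname{Var}(\Gamma)\le C_1v\{\operatorname{Var}(\Gamma)+(\theta^+)^2\}+nP(T>\lambda/2).$$
For large $C_0$, we have $C_1v\le1/2$, and the last term is at most $\bar p^{-3}\le v(\theta^+)^2$. This proves (8). By Jensen's inequality, averaging over subsamples does not increase the variance. ∎

*Proof of Theorem 1.* Take $a=\min\{1,(4C_1v)^{-1/2}\}$. When $T\le\lambda/2$, (16) gives $|\Gamma_i/\Gamma-1|\le1/2$ for all $i$. Hence
$$\log(\Gamma_i/\Gamma)\le C\delta,\qquad\sum_i\log^2(\Gamma_i/\Gamma)\le4C_1a^2v.$$

To remove the condition on $T$, put
$$U=\max\Big\{\log\Gamma-\frac{16a\ell}\lambda\Big(T-\frac\lambda4\Big)_+,\ -a\ell\Big\}.$$
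Define $U_i$ in the same way from $\Gamma_i$ and $T_i$, where $T_i$ omits the $i$th summand of $T$. Then $|T-T_i|\le R/n\le\lambda/8$.

Both $\log\Gamma$ and $\log\Gamma_i$ lie in $[-a\ell,a\ell]$. So $T>\lambda/2$ forces $U=U_i=-a\ell$. Otherwise the previous bounds apply, and the term involving $T$ changes by at most $16a\ell R/(n\lambda)$. Thus, for some $C_2\ge768$ and for all samples,
$$U_i-U\le C_2\delta,\qquad\sum_i(U_i-U)^2\le C_2a^2v.$$

We have $h(x)\le x^2$ for $x\le1$. By (22), the derivative of $u^{-1}\log E(e^{uU})$ is at most $C_2a^2v$ for $0<u\le\kappa\sqrt\ell/C_2$. Also $U\le\log\Gamma$, so Jensen's inequality gives $E(U)\le a\log\theta^+$. On this range, therefore,
$$E(e^{uU})\le(\theta^+)^{au}\exp(C_2a^2vu^2).$$

If $T\le\lambda/4$, then $e^U=\Gamma\ge\hat\Pi_k$. Hence $E(\hat\Pi_k^u)\le E(e^{uU})+P(T>\lambda/4)$. For $u\ge1$, this moment bound survives averaging over subsamples. Put
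$$z_k=\log(\pi/\theta^+)\in[0,\ell],\qquad\Delta=az_k-(1-a)\log(1/\pi).$$
For $1\le u\le\kappa\sqrt\ell/C_2$, Markov's inequality and (23) give
$$P(\hat\Pi_k\ge\pi)\le\exp(-u\Delta+C_2a^2vu^2)+10^u\cdot2p\,e^{-\kappa\ell/128}.\tag{24}$$

If $a=1$, then $\Delta=z_k$. Otherwise $a^2v=1/(4C_1)$ and $\Delta\ge az_k-3$. In both cases,
$$\frac{\Delta_+^2}{a^2v}\ge\frac{z_k^2}{2v}-36C_1.\tag{25}$$

Choose $u=\Delta/(2C_2a^2v)$. If $u<1$, then (25) shows that $z_k^2/v\le C$, and (6) holds trivially with a large enough constant.

Suppose $u\ge1$. For $C_0\ge4C_1$ we have $1/a\le\sqrt\ell$, so $u\le\kappa\sqrt\ell/(2C_2)$ and (24) applies. By (25), its first term is at most $C\exp(-cz_k^2/v)$. For large $C_0$, its second term is at most $e^{-\kappa\ell/256}\le\exp\{-z_k^2/(256v)\}$. This proves (6).

Under (3), $\theta^+\le(q+1)/p$ for every $k\in N$. Summing (6) over $N$ gives (7). ∎

### 5.5 Proof of Proposition 1

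For a statistic of $m$ observations with mean $\theta(\mu)$, the Cramér–Rao inequality gives, for $|\mu|\le1/2$,
$$\operatorname{Var}_\mu\ge\frac{3\,\theta'(\mu)^2}{4m}.\tag{26}$$

(a) Under $P_0$, the likelihood ratio of $P_{\mu_1}$ to $P_0$ has second moment $(1+\mu_1^2)^n$. By Cauchy–Schwarz, $0.81\le e^{n\mu_1^2}P_0(\hat\Pi\ge0.9)$.

Between $0$ and $\mu_1$, the function $\log(\theta(\mu)+1/\bar p)$ rises by at least $\log(\bar p/4)\ge\ell/2$. So $\theta'(\mu)\ge\ell(\theta(\mu)+1/\bar p)/(2\mu_1)$ somewhere, and (26) with $m=n$ gives the claim.

(b) Here $\theta(\mu)=E^*P_\mu(|\bar\zeta|>\lambda/W_1)$. The law of $|\bar\zeta|$ has monotone likelihood ratio in $\mu\ge0$, so the probability is non-decreasing in $\mu$ for each value of $W_1$.

For $W_1=1$, Hoeffding's inequality shows that it rises by at least $0.9$ between $\mu=\lambda-3/\sqrt n$ and $\mu=\lambda+3/\sqrt n$. Hence $\theta'(\mu)\ge0.15\,w\sqrt n$ somewhere. Now apply (26) with $m\le2n$. ∎
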